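# When to Go Full Batch: The Data-Access Cost of Debiased Inference under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Debiased estimators such as TMLE normally read the whole data matrix. We determine, up to powers of $\log p$, how many entries must be read to estimate a linear functional of a sparse regression at the root-$n$ rate. We consider $n$ observations of $p\ge n^5$ sub-Gaussian covariates with an arbitrary, unknown, well-conditioned covariance, and a known sparsity bound $s\le\sqrt n/\log^3p$. If only the outcome regression is sparse, the answer is $p(\sqrt{ns}+s^2)$. If the Riesz representer is also sparse, the answer is $p\sqrt{ns}$, and an efficient estimator attains this cost. The lower bounds cover all adaptive algorithms when $s\to\infty$, both for a regression coefficient and for the treatment-specific mean. At the top of the sparsity range, and ignoring logarithms, one sparse nuisance therefore forces a full pass,while two allow reading an $n^{-1/4}$ fraction of the data. The upper bounds rest on an algorithm that draws an unbiased sample of a fit of nearly full-data quality without computing that fit. It runs in polynomial time, but only its data access is sublinear.

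## 1 Introduction

Targeted minimum loss-based estimation (TMLE) [2], double machine learning [3] and the debiased Lasso [4–6] give root-$n$ inference on a scalar target in the presence of high-dimensional nuisances. They are typically used to estimate a treatment effect after adjusting for many candidate confounders [7, 8]. As usually implemented, they evaluate every covariate on every observation.

Li, Wang and Gan [1] ask whether these guarantees survive a large reduction in cost. They propose TMLE variants that subsample observations and coordinates, and they recover exact convergence by finishing on the full sample. Their doubly stochastic variant suggests a question about every possible method: *if an estimator may choose which rows and which coordinates to look at, how much of the data does it need?* We answer it for two standard sparse models.

**Table 1:** Entries needed for root-$n$ estimation under Assumptions 2.1 and 2.2, with $s\to\infty$. Powers of $\log p$ are omitted.

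| Method | Sparse nuisances | Entries | Reference |
|---|---|---|---|
| Best data-independent sampling | One or both | $np$ | Proposition 4.3 |
| Lasso on a subsample, then debias | Both | $ps\sqrt n$ suffice | Product-rate condition [3] |
| **Best adaptive algorithm** | Outcome regression | $p(\sqrt{ns}+s^2)$ | Theorems 4.1, 4.2 |
| **Best adaptive algorithm** | Both | $p\sqrt{ns}$ | Theorems 4.1, 4.2 |

**Technical Challenges.** A budget of $p\sqrt{ns}$ leaves many confounders undetected whose total effect exceeds $n^{-1/2}$. One must find a random subset of them and reweight it. Correlation obstructs this in three ways.

First, a relevant covariate can be marginally uncorrelated with the outcome, and far more than $s$ irrelevant covariates can look relevant. Second, evaluating one coordinate of an iterative solver requires a neighborhood that grows with every iteration, so $\log n$ iterations can touch every column. Third, when $s>n^{1/3}$, correlations too small to detect individually can together conceal a coefficient from an approximate inverse of the covariance matrix.

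**Our Contributions.** We construct a random sparse fit whose conditional mean is as accurate, up to logarithms, as the Lasso on all the data (Theorem 3.1). No sparsity, decay or incoherence of the covariance is assumed. The key step shows that the concealed coefficients lie in a set of low description length, which can be learned from the few covariates already sampled.

Debiasing with this fit gives the upper bounds in Table 1, and we prove matching lower bounds. The two models have the same cost for $s\le n^{1/3}$ and separate polynomially beyond that point. Sparsity of the Riesz representer is not needed for root-$n$ estimation from the full data, yet it decides whether a full pass can be avoided at the largest sparsities.

### 1.1 Related Work

The full-data theory of our models is developed in [4–10]. For a regression coefficient with unknown design, the root-$n$ threshold is $s\asymp\sqrt n/\log p$ [9], so we cover that range up to logarithms. Survey-sampling TMLE [11] reduces cost by accepting the precision of a subsample. Banerjee et al. [12] accelerate the debiasing step for special designs, and Husar and Volfovsky [13] select covariates adaptively in randomized experiments. Attribute-limited learning [14] and sublinear optimization [15] also count entries, with prediction or optimization error as the goal. We know of no published work that determines this cost for root-$n$ inference.

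Several ingredients are borrowed. Newey and Robins [16] showed that independent nuisance fits need small bias rather than small total error. Reweighting connected clusters by their inclusion probabilities is Thompson's adaptive cluster sampling [17], and random sample lengths appear in [18]. We use iterative soft thresholding [19], evaluated on demand as in local computation algorithms [20]. The discovery step uses Maurey's sampling argument as in margin theory [21]. Our lower bound starts from the Bernoulli prior and per-coordinate divergence bound of Arias-Castro, Candès and Davenport [22].

## 2 Debiased Inference Revisited

**Setup and Notation.** The data are $n$ independent copies of $O=(X,Z,Y)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$. Define
$$\Sigma=\mathbb E[XX^\top],\qquad \beta=\Sigma^{-1}\mathbb E[XY],\qquad \alpha=\Sigma^{-1}\mathbb E[Z],\qquad \psi=\mathbb E[Z]^\top\beta .$$
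The target is $\psi$, and $\alpha$ is its Riesz representer. The choice $Z=e_1$ gives a *regression coefficient*. With treatment $A$, covariates $W$ and outcome $Y^*$, the choice $(X,Z,Y)=(AW,W,AY^*)$ gives the *treatment-specific mean* under a linear outcome model.

An algorithm reads one scalar entry at a time. It may be randomized and may choose each position using everything seen so far. Its cost is the number of entries read.

We write $\Lambda=\log p$ and $\|\cdot\|$ for the Euclidean or operator norm. The vector $x_A$ is $x$ with its entries outside $A$ set to zero, and $\odot$ is the entrywise product. Soft thresholding is $\mathsf S_\theta(x)_j=\operatorname{sign}(x_j)(|x_j|-\theta)_+$.

**Algorithm Overview.** Given fits $\tilde\beta$ and $v$, the one-step estimator is
$$\hat\psi=\mathbb P'\big[Z^\top\tilde\beta+(X^\top v)(Y-X^\top\tilde\beta)\big],\tag{1}$$
where $\mathbb P'$ averages over the rows not used for fitting. It reads only $Y$ and the columns in the supports of the fits. Let
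$$D_v(O)=Z^\top\beta-\psi+(X^\top v)(Y-X^\top\beta).$$
Then $D_\alpha$ is the nonparametric efficient influence function of $\psi$.

**Regularity Conditions.**

**Assumption 2.1** (Design). For a fixed $K$, we have $\Sigma\succeq K^{-1}I$. For every unit vector $x$, the variables $x^\top X$, $x^\top Z$ and $Y$ have sub-Gaussian norm at most $K$.

**Assumption 2.2** (Dimensions). $p\ge n^5$ and $1\le s\le\sqrt n/\Lambda^3$.

The model $\mathcal M_1$ consists of the laws satisfying Assumption 2.1 with $\|\beta\|_0\le s$. The model $\mathcal M_2$ also requires $\|\alpha\|_0\le s$. Algorithms know $K$ and $s$. Constants $C,c$ depend only on $K$, and all limits are uniform over the model as $n\to\infty$. After rescaling $X$ and $Z$ by a known constant, we may assume $\kappa^{-1}I\preceq\Sigma\preceq I$ for an integer $\kappa\ge2$.

## 3 Sampled Thresholding Algorithm

We describe the fit of $\beta$. The fit of $\alpha$ is identical, with $XY$ replaced by $Z$. For a large constant $C_\star$, set
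$$N=\lfloor n/\Lambda\rfloor,\quad m=\lceil\Lambda^2\sqrt{Ns}\,\rceil,\quad \mu=C_\star\sqrt{\Lambda/m},\quad\lambda=C_\star\sqrt{\Lambda/N}.$$
Thus $\mu$ is the resolution of a mini-batch and $\lambda$ is that of a long column. We also use the constants
$$\rho=1-\tfrac1{2\kappa},\quad\gamma=1-\tfrac1{4\kappa},\quad L=16\kappa,\quad\varepsilon=\tfrac1{80L^2},$$
and we put $\bar s=5L^2s$.

**Mini-Batch Stage.** From disjoint batches of $m$ complete rows, compute:

- a sparse pilot $\hat\beta$ (Appendix A.2), whose error we denote by $\delta=\beta-\hat\beta$;
- an approximate inverse $M$ of $\Sigma$ with at most $m$ nonzeros per row (Appendix A.3);
- an empirical Gram matrix $G$, and $R=I-MG$.

Reserve $N$ further rows. Let $u^{(k)}$ be the average of $XY-XX^\top\hat\beta$ over the first $k$ of them, and let $u=u^{(N)}$. After reading $Y$ and the columns in $\operatorname{supp}\hat\beta$, one coordinate of $u^{(k)}$ costs $O(k)$ entries. We never compute all of $u$.

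Call a column of $M$ *popular* if it has more than $N$ nonzeros. Write $M=M^{\rm p}+M^{\rm r}$, where $M^{\rm p}$ keeps the popular columns. We compute $M^{\rm p}u$ in full, and evaluate coordinates of $z=M^{\rm r}u$ on demand.

**Cells.** The *core* is
$$\mathcal C=\{j:|u_j|>\lambda\ \text{ or }\ |z_j|>\lambda\}.$$
Call $j\ne l$ *neighbors* if $|G_{jl}|>\mu$. The *cells* are the connected components of the graph that joins two neighbors whenever at least one is in the core. To *open* $j$ is to find its cell by breadth-first search, together with $u$ and core membership on that cell. Write $G=G^\circ+G^\times$, where $G^\circ$ keeps the entries whose two indices lie in the same cell.

**Draws.** A *draw* uses independent standard exponential variables $\tau_j$. Index $j$ is *hit* if $|u_j|>\lambda$ and $u_j^2\ge\mu^2\tau_j$. A cell $Q$ therefore contains a hit with probability
$$\pi_Q=1-e^{-w_Q/\mu^2},\qquad w_Q=\sum_{j\in Q}u_j^2\,\mathbf 1\{|u_j|>\lambda\}.$$
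Set $\chi_j=1/\pi_Q$ on each cell $Q$ that contains a hit, and $\chi_j=0$ elsewhere. To find the hits, put
$$k_j=\min\{N,\lceil m/\min(\tau_j,1)\rceil\}$$
and open $j$ whenever $|u_j^{(k_j)}|\ge\frac12\mu\sqrt{m/k_j}$.

The algorithm maintains a set $U$ of indices, which is a union of opened cells. Its iterate is stored on $U$ and left implicit elsewhere.

> **Algorithm 1** Sampled Thresholding
>
> 1. Set $b=0$, $U=\varnothing$, $\theta=\mu$.
> 2. **While** $\varepsilon\theta\ge3\lambda$, repeat Lines 3–7.
> 3. Over $\lceil100\Lambda\rceil$ fresh draws, form $\tilde b=b_U+\chi\odot b_{U^c}$. Let $\phi$ and $\phi'$ be the coordinatewise medians of $G^\times\tilde b$ and $R\tilde b$.
> 4. Add to $U$ every cell meeting $\{j:|\phi_j|>\theta/4\}$.
> 5. Define $b'=\mathsf S_\theta\big(u+(I-G^\circ)b-\phi_U\big)$.
> 6. Enlarge $U$ by Algorithm 2.
> 7. Set $b=b'_{U\cup\mathcal C}$ and $\theta=\gamma\theta$.
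>
> **Output:** $\tilde\beta=\hat\beta+b_U+\chi\odot b_{U^c}$, with one last fresh draw.

On a cell outside $U$, Lines 5 and 7 involve only that cell's data. Its whole history can therefore be replayed when it is opened, and the search does not deepen with the number of iterations. The price is that Line 7 deletes unexplored coordinates outside the core. Algorithm 2 finds the ones whose deletion would matter.

> **Algorithm 2** Discovery
>
> Put $f(y)=M^{\rm p}u+\phi'+Ry$ and $r_1=3L^2\bar s\theta$.
>
> 1. **If** $\mu r_1\le\varepsilon\theta$, add to $U$ every cell meeting $\{j:|f_j(0)|>2\varepsilon\theta\}$ and return.
> 2. Let $g=b'_{(U\cup\mathcal C)^c}$ and take a fresh draw. Look for $y$ with $\|y\|_1\le r_1$, $\|\mathsf S_{2\lambda}f(y)\|_1\le Nm\lambda$ and
> $$\Phi(y):=\sum_j\chi_j\min\big\{g_jf_j(y)-3\varepsilon\theta|g_j|,\ L^2g_j^2\big\}\ge\bar s\theta^2 .$$
> 3. If there is none, return. Otherwise add to $U$ every cell meeting $\{j:|f_j(y)|>\varepsilon\theta\}$ and go to Line 2.

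The search in Line 2 is a linear feasibility problem.

### 3.1 Convergence

Let $\mathcal F$ be generated by the rows allotted to the algorithm and all draws except the last.

**Theorem 3.1** (Sampling an Accurate Fit). *Let Assumptions 2.1 and 2.2 hold and $\|\beta\|_0\le s$. With probability $1-o(1)$, Algorithm 1 runs in polynomial time and reads $O(p\sqrt{ns}\,\Lambda^5)$ entries from $o(n)$ rows. On an event in $\mathcal F$ of probability $1-o(1)$, the supports of $\beta$ and $\tilde\beta$ lie in an $\mathcal F$-measurable set of size at most $Cs$, and*
$$\big\|\mathbb E[\tilde\beta\mid\mathcal F]-\beta\big\|\le C\sqrt s\,\lambda,\qquad \operatorname{Cov}(\tilde\beta\mid\mathcal F)\preceq C\mu^2I .$$
*The same holds for the fit $\tilde\alpha$ if $\|\alpha\|_0\le s$.*

Up to logarithms, the total error is bounded only by $(s/n)^{1/4}$, which is too large for the product-rate condition. The bias, however, is $\sqrt{s/n}$, and the rest is centered noise.

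## 4 Optimal Debiasing Costs

### 4.1 Upper Bounds

In $\mathcal M_2$, use (1) with $v=\tilde\alpha$, fitted on separate rows. In $\mathcal M_1$, let $v$ be the approximate solution of $\Sigma v=\mathbb E[Z]$ from Appendix A.3, computed on separate batches of $m'=m+\lceil\Lambda^4s^2\rceil$ rows. Either procedure stops and returns $0$ if it exceeds the budget stated below.

**Theorem 4.1** (Root-$n$ Inference). *Let Assumption 2.2 hold.*

*(a) In $\mathcal M_1$, the estimator reads $O\big(p(\sqrt{ns}+s^2)\Lambda^5\big)$ entries. It satisfies $\|v\|=O_P(1)$ and*
$$\hat\psi-\psi=\mathbb P'D_v+o_P(n^{-1/2})=O_P(n^{-1/2}).$$

*(b) In $\mathcal M_2$, it reads $O(p\sqrt{ns}\,\Lambda^5)$ entries and is efficient:*
$$\hat\psi-\psi=\frac1n\sum_{i=1}^nD_\alpha(O_i)+o_P(n^{-1/2}).$$

*(c) If $\|\alpha\|$ is bounded away from zero, then (b) also holds for the TMLE $\mathbb P'[Z]^\top(\tilde\beta+\hat\epsilon\tilde\alpha)$, where $\hat\epsilon$ minimizes $\mathbb P'\big(Y-X^\top(\tilde\beta+\epsilon\tilde\alpha)\big)^2$.*

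### 4.2 Lower Bounds

In this subsection $K$ exceeds an absolute constant, and the target is either the regression coefficient or the treatment-specific mean. We say that a budget $T$ is *insufficient* in $\mathcal M$ if every algorithm reading at most $T$ entries satisfies
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal M}P\big(\sqrt n\,|\hat\psi-\psi|\ge t\big)\ge\tfrac12\qquad\text{for every fixed }t.$$

**Theorem 4.2** (Necessary Cost). *Let Assumption 2.2 hold and $s\to\infty$.*

*(a) Every $T=o\big(p(\sqrt{ns}+s^2)/\log n\big)$ is insufficient in $\mathcal M_1$.*

*(b) Every $T=o\big(p\sqrt{ns}/\log n\big)$ is insufficient in $\mathcal M_2$.*

At $s\asymp\sqrt n/\Lambda^3$, the first model needs all $np$ entries up to a power of $\Lambda$. The second needs only $n^{3/4}p$, up to a power of $\Lambda$. These savings require adaptivity.

**Proposition 4.3** (Data-Independent Sampling). *Let $s\ge2$. For algorithms that choose their positions independently of the data, every $T=o(np)$ is insufficient in $\mathcal M_2$.*

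## 5 Conclusion & Future Work

For $p\ge n^5$ and arbitrary well-conditioned designs, root-$n$ inference needs about $\sqrt{ns}+s^2$ observations per covariate with one sparse nuisance, and about $\sqrt{ns}$ with two. Natural next problems are to determine the cost when $p$ is comparable to $n$, to make the arithmetic sublinear as well, and to adapt to unknown sparsity.

# Appendix

## A Technical Background

Throughout, $n$ is large. Assumption 2.1 gives $\|\alpha\|,\|\beta\|,\|\mathbb EZ\|\le C$. Assumption 2.2 gives $m\le n^{3/4}+1\le N$. The definition of $m$ gives
$$s\mu^4\le C\Lambda^{-3}\lambda^2,\qquad s\mu^2/\lambda^2\le m\Lambda^{-4},\qquad s\mu^2=o(1).\tag{2}$$

### A.1 Concentration

We use the following standard facts.

**(C1)** Products of sub-Gaussian variables are sub-exponential. The average of $k\ge\Lambda$ independent copies of a variable of sub-exponential norm $a$ is within $Ca\sqrt{\Lambda/k}$ of its mean, except with probability $p^{-10}$ [23, §§2.7–2.8].

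**(C2)** Bernstein's inequality and a union bound over $1/4$-nets of the $\lfloor\Lambda s\rfloor$-sparse unit vectors show that an $m$-row Gram matrix satisfies
$$\max_{|A|\le\Lambda s}\|(G-\Sigma)_{AA}\|\le C\sqrt{\Lambda^2s/m}=o(1),$$
except with probability $p^{-10}$. Hence
$$\|(I-G)_{AA}\|\le\rho\qquad\text{whenever }|A|\le\Lambda s.\tag{3}$$

**(C3)** Suppose independent summands each exceed their means by at most $a$, and their sum has mean $S\ge0$ and variance at most $aS$. Then the sum is at most $2S+2ax$, except with probability $e^{-x}$. This follows from the one-sided Bernstein inequality [24, §§2.7–2.8].

### A.2 Thresholding and the Pilot

Let $\delta$ be any $k$-sparse vector, with $k\le\bar s$. Call $b$ *$\theta$-close* to $\delta$ if
$$\|b-\delta\|\le L\sqrt k\,\theta\qquad\text{and}\qquad|\operatorname{supp}b\setminus\operatorname{supp}\delta|\le4L^2k .$$

**Lemma A.1.** *Suppose (3) holds, $b$ is $\theta$-close to $\delta$, and $\|x-\delta-(I-G)(b-\delta)\|_\infty\le\theta/2$. Then $b'=\mathsf S_\theta(x)$ satisfies*
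$$|\operatorname{supp}b'\setminus\operatorname{supp}\delta|\le4L^2k,\qquad\|b'-\delta\|\le(\gamma L-2)\sqrt k\,\theta .$$

*Proof.* Put $y=(I-G)(b-\delta)$. By (3), $\|y_A\|\le\rho L\sqrt k\theta$ whenever $|A|\le5L^2k$.

If $\delta_j=0$ and $b'_j\ne0$, then $|y_j|>\theta/2$. Any $4L^2k+1$ such indices would violate the preceding bound, which proves the first claim.

Also $|b'_j-\delta_j|\le|y_j|+\frac32\theta\,\mathbf 1\{\delta_j\ne0\}$. Taking $A=\operatorname{supp}b'\cup\operatorname{supp}\delta$ gives $\|b'-\delta\|\le(\rho L+\frac32)\sqrt k\theta$. Finally, $\gamma L-\rho L=4$. ∎

For the pilot, let $G_0$ and $u_0$ be the averages of $XX^\top$ and $XY$ over one batch. Starting from $b=0$, iterate $b\leftarrow\mathsf S_\theta(u_0+(I-G_0)b)$ for
$$\theta=\mu\gamma^{-t_0},\ \dots,\ \mu\gamma^{-1},\qquad t_0=\lceil4\kappa\log n\rceil,$$
and call the result $\hat\beta$. By (C1), $\|u_0-G_0\beta\|_\infty\le\mu/2$ with probability $1-o(1)$. The first threshold exceeds $\|\beta\|$. Applying Lemma A.1 repeatedly to $\beta$, with $k=s$, gives
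$$\|\beta-\hat\beta\|\le L\sqrt s\,\mu,\qquad|\operatorname{supp}\beta\cup\operatorname{supp}\hat\beta|\le\bar s.\tag{4}$$

### A.3 Approximate Inversion

Let $\Lambda\le k\le n$, $\|h\|\le r$ and $\vartheta=C_1r\sqrt{\Lambda/k}$, with $C_1$ a large constant. Suppose $\hat h$ satisfies $\|\hat h-h\|_\infty\le\vartheta/2$. Using Gram matrices $G_t$ of fresh batches of $k$ rows, define
$$d_0=\mathsf S_\vartheta(\hat h),\qquad d_t=\mathsf S_{\rho^t\vartheta}\big((I-G_t)d_{t-1}\big),\qquad v=\sum_{t=0}^{t_1}d_t,$$
where $t_1=\lceil2\kappa\log k\rceil$.

**Lemma A.2.** *Except with probability $p^{-8}$, we have $\|v\|\le2\kappa r$, $\|v\|_0\le k$ and $\|h-\Sigma v\|_\infty\le4\kappa\vartheta$.*

*Proof.* Put $h_0=h$ and $h_t=(I-\Sigma)d_{t-1}$. We show inductively that $\|d_t\|\le\|h_t\|\le\rho^tr$. Given the bound on $d_{t-1}$, we have $\|h_t\|\le\rho^tr$. By (C1), the vector thresholded at step $t$ is within $\rho^t\vartheta/2$ of $h_t$ in every coordinate. Hence
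$$|d_{t,j}|\le|h_{t,j}|,\qquad\|d_t\|_0\le4r^2/\vartheta^2,\qquad\|h_t-d_t\|_\infty\le\tfrac32\rho^t\vartheta .$$
Summing over $t$ gives the first two claims, since $t_1\le C\Lambda$ and $C_1$ is large. The identity $\Sigma d_t=d_t-h_{t+1}$ yields
$$h-\Sigma v=\sum_{t=0}^{t_1}(h_t-d_t)+h_{t_1+1},$$
whose sup-norm is at most $3\kappa\vartheta+r/k$. ∎

Row $j$ of $M$ is this vector for $h=\hat h=e_j$, $r=1$ and $k=m$, with the same batches used for all $j$. For Theorem 4.1(a), take $h=\mathbb EZ$, $r=C$ and $k=m'$, and let $\hat h$ be the average of $Z$ over one further batch.

## B Limitations

We count entries read. The arithmetic is polynomial in $n$ and $p$ and is not claimed to be sublinear. The requirement $p\ge n^5$ absorbs the additive cost $O(N^2m^4)$ of opening cells, and we do not determine the optimal cost for smaller $p$. In $\mathcal M_1$ we prove a root-$n$ expansion, without claiming minimal variance. The constants are not tuned for practice, and we report no experiments.

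## C Proof of Theorem 3.1

### C.1 The Good Event

The pilot, $M$, $G$ and $u$ use disjoint rows. For $C_\star$ large, Appendix A shows that (3), (4) and the following bounds hold with probability $1-o(1)$:
$$\max_{j,l}|G_{jl}-\Sigma_{jl}|\le\mu/2,\qquad\max_{j,l}|R_{jl}|\le\mu,\tag{5}$$
$$\|u^{(k)}-\Sigma\delta\|_\infty\le\tfrac18\mu\sqrt{m/k}\qquad(m\le k\le N),\tag{6}$$
$$\max\big\{\|u-G\delta\|_\infty,\ \|M(u-G\delta)\|_\infty,\ \|z-M^{\rm r}\Sigma\delta\|_\infty\big\}\le\lambda/2.\tag{7}$$
In addition, every row of $M$ has norm at most $2\kappa$ and at most $m$ nonzeros.

For (7), apply (C1) to $x^\top(u-\Sigma\delta)$ and $x^\top(\Sigma-G)\delta$, where $x$ is a basis vector or a row of $M$ or $M^{\rm r}$. The first is at most $C\sqrt{\Lambda/N}$. The second is at most $C\sqrt s\mu^2=o(\lambda)$, by (4) and (2). From now on we fix data with all these properties, so that only the draws are random.

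Every column of $M^{\rm r}$ has at most $N$ nonzeros. Cauchy–Schwarz in each row gives $\|M^{\rm r}x\|^2\le4\kappa^2N\|x\|^2$. Therefore
$$\|\delta\|^2\le Cm\lambda^2\Lambda^{-4},\qquad\|M^{\rm r}\Sigma\delta\|^2\le CNm\lambda^2\Lambda^{-4}.\tag{8}$$
Every core index has $|(\Sigma\delta)_j|$ or $|(M^{\rm r}\Sigma\delta)_j|$ above $\lambda/2$, so $|\mathcal C|\le Nm$. Neighbors satisfy $|\Sigma_{jl}|>\mu/2$, so each index has at most $4/\mu^2\le m$ of them. By the definition of cells,
$$|G^\times_{jl}|\le\mu\qquad\text{whenever }l\in\mathcal C.\tag{9}$$

### C.2 Draws

A hit satisfies $|u_j|\ge\max\{\lambda,\mu\sqrt{\tau_j}\}\ge\mu\sqrt{m/k_j}$. By (6), it is opened, so each draw finds exactly the hit cells. Conversely, an index opened by a draw has $|(\Sigma\delta)_j|\ge3\lambda/8$. By (8), there are at most $m$ such indices.

Call a vector $a$ *tame* if $\|a_Q\|^2\le4\kappa^2w_Q$ for every cell $Q$. Cells are hit independently. Since $1/(e^x-1)\le1/x$, a tame vector satisfies
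$$\|a_Q\|^2\,(1/\pi_Q-1)\le4\kappa^2\mu^2\qquad\text{whenever }w_Q>0,\tag{10}$$
and it vanishes on the other cells. By Cauchy–Schwarz within each cell, for every $x$,
$$\mathbb E[\chi\odot a]=a,\qquad\operatorname{Var}\big(x^\top(\chi\odot a)\big)\le4\kappa^2\mu^2\|x_{\operatorname{supp}a}\|^2.\tag{11}$$

### C.3 One Iteration

We prove by induction that, whenever Line 2 of Algorithm 1 is reached:

- **(I1)** $b$ is $\theta$-close to $\delta$, with $k=\bar s$;
- **(I2)** $b_{U^c}$ is tame and supported in $\mathcal C$.

Both hold initially, by (4). Fix an iteration and write $e=\delta-b$. Recall that $\varepsilon\theta\ge3\lambda$.

**Step 1: the medians.** By (5), (9), (11) and (I2), each coordinate of $G^\times\tilde b$ and $R\tilde b$ is unbiased. Its variance is at most $Cs\mu^4=o(\lambda^2)$. Chebyshev's inequality, followed by Hoeffding's inequality for the median, gives
$$\|\phi-G^\times b\|_\infty\le\lambda/2,\qquad\|\phi'-Rb\|_\infty\le\lambda/2,\tag{12}$$
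except with probability $p^{-10}$.

**Step 2: thresholding.** The vector thresholded in Line 5 equals
$$\delta+(I-G)(b-\delta)+(u-G\delta)+(G^\times b-\phi)+\phi_{U^c}.$$
After Line 4, the last three terms have total sup-norm at most $\lambda+\theta/4\le\theta/2$. Lemma A.1 gives
$$\|b'-\delta\|\le(\gamma L-2)\sqrt{\bar s}\,\theta,\qquad|\operatorname{supp}b'\setminus\operatorname{supp}\delta|\le4L^2\bar s.\tag{13}$$

For a cell $Q$ outside $U$, apply (3) on the union of the supports of $b_Q$ and $b'_Q$. Using $\theta\ge\lambda$ and (I2),
$$\|b'_Q\|\le\|\mathsf S_\theta(u_Q)\|+\rho\|b_Q\|\le(1+2\kappa\rho)\sqrt{w_Q}=2\kappa\sqrt{w_Q}.$$
Thus $b'_{U^c}$ is tame. It stays tame as $U$ grows, so (I2) holds after Line 7.

**Step 3: the deleted vector.** Let $g=b'_{(U\cup\mathcal C)^c}$ for the current $U$. It is tame, and $b=0$ on its support. By (I1) and (13),
$$\|g\|\le2L\sqrt{\bar s}\,\theta,\quad\|g\|_0\le5L^2\bar s,\quad\|g\|_1\le5L^2\bar s\theta,\quad\|\delta_{\operatorname{supp}g}\|\le L\sqrt{\bar s}\,\theta.\tag{14}$$
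We claim that Algorithm 2 returns with
$$\langle g,\delta\rangle\le2\bar s\theta^2.\tag{15}$$
Since $b'=g$ on $\operatorname{supp}g$, the claim gives
$$\|b'-g-\delta\|^2=\|b'-\delta\|^2+2\langle g,\delta\rangle-\|g\|^2\le\|b'-\delta\|^2+4\bar s\theta^2 .$$
Together with (13), this proves (I1) for the new iterate $b'-g$ and the new threshold $\gamma\theta$. Steps 4–6 establish (15).

**Step 4: the true error is feasible.** The identity $\delta=MG\delta+R\delta$ gives
$$f(e)-(\delta-z)=M(u-G\delta)+(\phi'-Rb).$$
By (7) and (12), the right side has sup-norm at most $\lambda$. In particular,
$$|f_j(e)-\delta_j|\le2\lambda\le\varepsilon\theta\qquad(j\notin\mathcal C).\tag{16}$$
Also, $f(e)$ is within $3\lambda/2$ of $x=\delta-M^{\rm r}\Sigma\delta$ in sup-norm. Since $(|x_j|-\lambda/2)_+\le x_j^2/(2\lambda)$, (8) yields $\|\mathsf S_{2\lambda}f(e)\|_1\le Nm\lambda$. By (I1), $\|e\|_1\le r_1$. So $e$ meets both norm constraints in Line 2 of Algorithm 2. Moreover, every $y$ meeting those constraints satisfies
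$$|\{j:|f_j(y)|>\varepsilon\theta\}|\le Nm.\tag{17}$$

Suppose first that $\mu r_1\le\varepsilon\theta$. Then $\|f(0)-f(e)\|_\infty\le\varepsilon\theta$ by (5). The index set used in Line 1 has size at most $Nm$, by (17) with $y=e$. Afterwards (16) gives $|\delta_j|\le4\varepsilon\theta$ on $\operatorname{supp}g$. Hence $\langle g,\delta\rangle\le4\varepsilon\theta\|g\|_1\le\bar s\theta^2/4$, proving (15).

In the remaining case $\mu r_1>\varepsilon\theta$, and so $s\mu\ge c$.

**Step 5: the search does not stop too early.** Suppose (15) fails at the start of a round. For $j\in\operatorname{supp}g$, use (16) and the inequality $L^2g_j^2\ge g_j\delta_j-\delta_j^2/(4L^2)$. The $j$th minimum in $\Phi(e)$ is then at least
$$g_j\delta_j-4\varepsilon\theta|g_j|-\delta_j^2/(4L^2).$$
By (14),
$$\mathbb E\Phi(e)\ge\langle g,\delta\rangle-\tfrac12\bar s\theta^2>\tfrac32\bar s\theta^2 .$$
That minimum also has the form $g_jx_j$ with $|x_j|\le|\delta_j|+4\varepsilon\theta$. Thus (11) and (14) give $\operatorname{Var}\Phi(e)\le C\mu^2s\theta^2$. Using $s\mu\ge c$ and (2),
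$$P\big(\Phi(e)<\bar s\theta^2\big)\le\frac{C\mu^2}{s\theta^2}\le\frac{Cs\mu^4}{\lambda^2}\le C\Lambda^{-3}.$$
Outside this event $y=e$ solves the problem in Line 2, so the algorithm does not return.

**Step 6: every solution makes progress.** Let
$$H=\big\lceil4\Lambda(\mu r_1/\varepsilon\theta)^2\big\rceil\le C\Lambda s^2\mu^2 .$$
Let $\mathcal N$ be the set of averages of $H$ points from $\{0,\pm r_1e_1,\dots,\pm r_1e_p\}$, so that $|\mathcal N|\le(2p+1)^H$.

Any $y$ with $\|y\|_1\le r_1$ is the mean of a distribution on these points. Average $H$ independent samples from that distribution. By (5), Hoeffding's inequality and a union bound over the $p$ rows of $R$, some $y'\in\mathcal N$ has $\|R(y-y')\|_\infty\le\varepsilon\theta$.

For $y'\in\mathcal N$, put $A(y')=\{j:|f_j(y')|>2\varepsilon\theta\}$. These sets are determined before the current draw. The sum $\sum_{j\in A(y')}\chi_jg_j^2$ has mean $\|g_{A(y')}\|^2$. By (10), its cell contributions satisfy (C3) with $a=4\kappa^2\mu^2$. Except with probability $p^{-10}$, all $y'\in\mathcal N$ therefore satisfy
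$$\sum_{j\in A(y')}\chi_jg_j^2\le2\|g_{A(y')}\|^2+C\mu^2H\Lambda\le2\|g_{A(y')}\|^2+\frac{Cs\lambda^2}{\Lambda},\tag{18}$$
where the last step uses (2).

Now let $y$ be the solution found, and let $y'$ be its approximation. Then
$$\{j:|f_j(y)|>3\varepsilon\theta\}\subseteq A(y')\subseteq\{j:|f_j(y)|>\varepsilon\theta\}.$$
Only indices in the first set contribute positively to $\Phi(y)$. Hence
$$\bar s\theta^2\le\Phi(y)\le L^2\sum_{j\in A(y')}\chi_jg_j^2 .$$
By (18), $\|g_{A(y')}\|^2\ge\bar s\theta^2/(4L^2)$. Line 3 moves all of $A(y')$ into $U$, so $\|g\|^2$ drops by at least this amount. By (14), there are at most $16L^4$ such rounds. Together with Step 5, this proves (15).

**Conclusion.** Algorithm 1 has $O(\log n)$ iterations, so the total failure probability is $O(\Lambda^{-3}\log n)=o(1)$. At termination $\theta<3\lambda/\varepsilon$. By (I2) and (11),
$$\mathbb E[\tilde\beta\mid\mathcal F]-\beta=b-\delta,\qquad\operatorname{Cov}(\tilde\beta\mid\mathcal F)\preceq4\kappa^2\mu^2I .$$
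By (I1), $\|b-\delta\|\le C\sqrt s\lambda$. The set $\operatorname{supp}\beta\cup\operatorname{supp}\hat\beta\cup\operatorname{supp}b$ has size at most $Cs$.

### C.4 Number of Entries

The mini-batch stage reads $O(pm\log n)$ entries. The columns in $\operatorname{supp}\hat\beta$ cost $O(Ns)$. There are at most $pm/N$ popular columns, which cost $O(pm)$.

In a draw, the $k_j$ are independent, bounded by $N$, and satisfy
$$\mathbb Ek_j\le m+1+\int_0^1\min(N,m/t)\,dt\le Cm\log n .$$
By (C3), screening costs $O(pm\log n)$, except with probability $p^{-10}$. There are $O(\Lambda\log n)$ draws, for a total of $O(pm\Lambda^3)$.

It remains to count opened indices. Let $\mathcal C^+$ be the core together with its neighbors, so that $|\mathcal C^+|\le Nm(m+1)$. Every index outside $\mathcal C^+$ is a cell by itself. The draws open at most $m$ such indices. By (17), Algorithm 2 opens $O(Nm)$ of them per iteration.

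Consider an index $j\notin\mathcal C^+\cup\operatorname{supp}b$ selected in Line 4. Then $(G^\times b)_j=(Gb)_j$ and $|(G\delta)_j|\le3\lambda/2$. By (12),
$$|(Ge)_j|>\theta/4-2\lambda\ge\theta/8 .$$
By (3), $\|(Ge)_A\|\le2\|e\|$ for $|A|\le\Lambda s/2$. So (I1) allows only $O(s)$ such indices.

All searches together therefore visit $O(Nm^2)$ distinct indices. Each visit tests core membership for at most $m+1$ indices, and each test needs at most $m+1$ coordinates of $u$. The cost is $O(N^2m^4)$, which is $O(pm)$ because $p\ge n^5$.

The total is $O(pm\Lambda^3)=O(p\sqrt{ns}\,\Lambda^5)$ entries, taken from $N+O(m\log n)=o(n)$ rows. All computations are polynomial. The only property of $XY$ used was that its linear forms are sub-exponential, so the proof also applies to $Z$. ∎

## D Proof of Theorem 4.1

Fitting uses $o(n)$ rows, since $m'\log n=o(n)$. The costs follow from Theorem 3.1, Lemma A.2 and the support sizes of the fits. The budgets are exceeded with probability $o(1)$.

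Put $d=\tilde\beta-\beta$. Theorem 3.1 gives $\|d\|=O_P(\sqrt s\mu)=o_P(1)$, and $\|v\|=O_P(1)$ in both models. From (1),
$$\hat\psi-\psi=\mathbb P'D_v+\mathbb P'\big[(Z-XX^\top v)^\top d\big].$$
Given the fits, the last term has mean $(\alpha-v)^\top\Sigma d$ and variance $O_P(\|d\|^2/n)$. It therefore suffices to show that this mean is $o_P(n^{-1/2})$. Since $\lambda\le C\Lambda/\sqrt n$, Assumption 2.2 and (2) give
$$s\lambda^2=o(n^{-1/2}),\qquad\Lambda^{-3/2}\lambda=o(n^{-1/2}),\qquad\sqrt s\,\mu^2=o(n^{-1/2}).\tag{19}$$

**(a)** The vector $\Delta=\Sigma(\alpha-v)$ is independent of the fit of $\beta$. By Lemma A.2, with probability $1-o(1)$,
$$\|\Delta\|_\infty\le C\sqrt{\Lambda/m'}\le C\min\{\mu,\ \Lambda^{-3/2}/s\}.$$
Condition on $\mathcal F$ and $v$. By Theorem 3.1, the mean of $\Delta^\top d$ is at most $C\|\Delta\|_\infty s\lambda\le C\Lambda^{-3/2}\lambda$ in absolute value. Its variance is at most $C\mu^2s\|\Delta\|_\infty^2\le Cs\mu^4$. Now (19) gives the expansion. Given $v$, the variable $D_v$ has mean zero and variance $O_P(1)$, which gives the rate.

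**(b)** Condition on everything except the two final draws. The errors $\tilde\alpha-\alpha$ and $d$ are then independent. Each has a mean of norm $O(\sqrt s\lambda)$ and a covariance of norm $O(\mu^2)$ and trace $O(s\mu^2)$. Thus
$$(\tilde\alpha-\alpha)^\top\Sigma d=O_P\big(s\lambda^2+\sqrt s\,\lambda\mu+\sqrt s\,\mu^2\big)=o_P(n^{-1/2}).$$
Also $\mathbb P'(D_{\tilde\alpha}-D_\alpha)=O_P(\|\tilde\alpha-\alpha\|/\sqrt n)=o_P(n^{-1/2})$. Restoring the $o(n)$ fitting rows changes the average of $D_\alpha$ by $o_P(n^{-1/2})$.

**(c)** The TMLE minus $\hat\psi$ equals $\hat\epsilon\,\mathbb P'[Z^\top\tilde\alpha-(X^\top\tilde\alpha)^2]$, where
$$\hat\epsilon=\frac{\mathbb P'[(X^\top\tilde\alpha)(Y-X^\top\tilde\beta)]}{\mathbb P'(X^\top\tilde\alpha)^2}.$$
The denominator is bounded away from zero with probability $1-o(1)$. The numerator is
$$-\tilde\alpha^\top\Sigma d+O_P(n^{-1/2})=O_P(\sqrt s\lambda+\mu).$$
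The other factor is
$$(\alpha-\tilde\alpha)^\top\Sigma\tilde\alpha+O_P(n^{-1/2})=O_P(\sqrt s\lambda+\mu+s\mu^2).$$
By (19) and $s\le\sqrt n$, both are $o_P(n^{-1/4})$. ∎

## E Proof of Theorem 4.2

### E.1 A Family of Models

Give each row labels $(a_i,y_i)$, and generate covariates by
$$W_{ij}=\nu_ja_i+\eta_jy_i+\text{independent }N(0,1),\qquad1\le j\le p',$$
where $\|\nu\|,\|\eta\|\le1$.

- For the coefficient, take $a,y$ independent standard normal, $X=(a,W)$, $Y=y$ and $p'=p-1$. Then $\beta=(-\nu^\top\eta,\ \eta)/(1+\|\eta\|^2)$.
- For the treatment-specific mean, take independent $A\sim\operatorname{Bernoulli}(1/2)$ and $Y^*\sim N(0,1)$, with $a=1-A$, $y=AY^*$ and $p'=p$. Then $\Sigma=\frac12(I+\eta\eta^\top)$, $\beta=\eta/(1+\|\eta\|^2)$ and $\mathbb EZ=\nu/2$.

In both cases Assumption 2.1 holds with an absolute $K$, and
$$\psi=c_0\frac{\nu^\top\eta}{1+\|\eta\|^2},\qquad c_0\in\{-1,\tfrac12\}.$$
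Furthermore, $\|\beta\|_0\le1+\|\eta\|_0$ and $\|\alpha\|_0\le1+|\operatorname{supp}\nu\cup\operatorname{supp}\eta|$.

Draw independent $\xi_j\sim\operatorname{Bernoulli}(q)$ and $\xi'_j\sim\operatorname{Bernoulli}(\varrho)$, where $q=r/p'$. Set $\nu_j=\omega\xi_j$ and $\eta_j=\omega'\xi_j\xi'_j$. Fix a large number $J$. We compare $\varrho=\varrho_0$ with $\varrho=\varrho_1$ under one of two choices.

| Choice | $r$ | $\omega$ | $\omega'$ | $\varrho_0$ | $\varrho_1$ |
|---|---|---|---|---|---|
| I | $s/2$ | $(ns)^{-1/4}$ | $(ns)^{-1/4}$ | $1/2$ | $1/2+J/\sqrt s$ |
| II | $s^2/(2J^2)$ | $J/s$ | $n^{-1/2}$ | $0$ | $J^2/s$ |

In both, $\omega'\le\omega$, $q\to0$ and $(\varrho_1-\varrho_0)^2r=J^2/2$. With probability $1-o(1)$, Choice I gives a law in $\mathcal M_2$ and Choice II gives a law in $\mathcal M_1$.

Let $V=\sum_j\xi_j\xi'_j$. Then $|\psi|=|c_0|\,\omega\omega'V/(1+\omega'^2V)$, whose derivative in $V$ is at least $\omega\omega'/8$ while $\omega'^2V\le1$.

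In Choice I, the two means of $V$ differ by $J\sqrt s/2$, and each variance is at most $s/2$. Each $V$ is thus within $J\sqrt s/8$ of its mean, except with probability $32/J^2$. In Choice II, $V=0$ under $\varrho_0$, while $s/4\le V<s$ with probability $1-o(1)$ under $\varrho_1$.

In either choice, outside events of probability $32/J^2+o(1)$, the two priors put $\psi$ in intervals separated by $J/(32\sqrt n)$.

### E.2 Indistinguishability

Reveal all labels for free. With probability $1-o(1)$,
$$\max_i(a_i^2+y_i^2)\le8\log n,\qquad\sum_iy_i^2\le2n .$$
Condition on such labels and on the algorithm's random seed. Let $\mathcal T$ be the transcript, and let $T_j$ be the number of distinct entries read from column $j$.

The likelihood of $\mathcal T$ factors over columns. The pairs $(\xi_j,\xi'_j)$ are therefore independent given $\mathcal T$. For $\varrho\in(\varrho_0,\varrho_1)$, define
$$\sigma_j=\frac{\xi'_j-\varrho}{\varrho(1-\varrho)},\qquad\hat q_j=P(\xi_j=1\mid\mathcal T),\qquad h_j=\mathbb E[\sigma_j\mid\mathcal T,\xi_j=1].$$
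The data do not depend on $\xi'_j$ when $\xi_j=0$, so $\mathbb E[\sigma_j\mid\mathcal T]=\hat q_jh_j$. The score of $\mathcal T$ with respect to $\varrho$ is $\sum_j\hat q_jh_j$. Its terms are orthogonal, by conditional independence and $\mathbb E[\sigma_j\sigma_l]=0$ for $j\ne l$. By Cauchy–Schwarz and $\hat q_j^2\le\hat q_j$, the Fisher information satisfies
$$I(\varrho)=q\sum_j\mathbb E[\hat q_jh_j^2\mid\xi_j=1]\le q\sum_j\sqrt{\mathbb E[\hat q_j\mid\xi_j=1]\ \mathbb E[h_j^4\mid\xi_j=1]}.\tag{20}$$

**The second factor is bounded.** In Choice I, $|\sigma_j|\le4$. In Choice II, Jensen's inequality lets us replace $\mathcal T$ by the full data. Then
$$h_j=\frac{\ell_j-1}{1-\varrho+\varrho\ell_j},$$
where $\ell_j$ is the likelihood ratio of column $j$ for $\xi'_j=1$ against $\xi'_j=0$, given $\xi_j=1$. Under either value of $\xi'_j$, $\log\ell_j$ is normal, with variance $\omega'^2\sum_iy_i^2\le2$ and mean of absolute value at most $1$. Since $|h_j|\le2(1+\ell_j)$, its fourth moment is at most $C$.

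**The first factor is small on average.** Put $x=\hat q_j/q$. Then $\mathbb Ex=1$ and $0<x\le1/q$. On this range, $x-1-\log x\ge q(x-1)^2/2$. Hence
$$\mathbb E[\hat q_j\mid\xi_j=1]=q+q\,\mathbb E(x-1)^2\le q+2\,\mathrm{KL}\big(P_{\mathcal T}\,\big\|\,P_{\mathcal T\mid\xi_j=1}\big).$$
Couple the two laws by setting $\xi_j$ to $1$ and keeping all other latent variables. This changes only column $j$, and shifts the mean of each of its entries by at most $4\omega\sqrt{\log n}$. Convexity and the chain rule bound the divergence by $8\omega^2\log n\cdot\mathbb ET_j$.

Insert these bounds in (20). Since $\sum_jT_j\le T$ and the square root is concave,
$$I(\varrho)\le Cr\sqrt{q+16\,\omega^2T\log n/p'} .$$
If $\omega^2T\log n/p\to0$, the total variation distance between the two transcript laws is at most
$$(\varrho_1-\varrho_0)\sup_\varrho\sqrt{I(\varrho)}=o(1).$$

An estimate within $J/(64\sqrt n)$ of $\psi$ identifies which of the two intervals contains $\psi$. Therefore
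$$\sup_{P\in\mathcal M}P\big(\sqrt n\,|\hat\psi-\psi|\ge J/64\big)\ge\tfrac12-32/J^2-o(1).$$
Let $n\to\infty$ and then $J\to\infty$. Choice I proves (b). Since $\mathcal M_2\subset\mathcal M_1$, part (a) follows by using Choice I when $\sqrt{ns}\ge s^2$ and Choice II otherwise. ∎

## F Proof of Proposition 4.3

Use the family of Appendix E.1. Pick $j$ uniformly, set $\nu=e_j$, and compare $\eta=0$ with $\eta=Jn^{-1/2}e_j$. For large $n$ both laws lie in $\mathcal M_2$, and their targets differ by at least $J/(4\sqrt n)$.

Reveal $j$, the labels and the chosen positions. The positions are independent of $j$ and of the labels, and $\mathbb Ey_i^2\le1$. The divergence between the two transcript laws is therefore at most $J^2T/(2np')$, which tends to zero. Pinsker's inequality and the two-point argument above finish the proof. ∎
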